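# Global Confinement Control of Double Integrators by a Single Repulsive Leader: Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader, with no a priori speed limit, that repels double-integrator followers in $\mathbb R^d$, $d\ge2$, with a force proportional to $(\text{distance})^{1-2\alpha}$. The leader must keep the followers inside a moving ball without entering it. Elamvazhuthi, Wilson and Berman showed that this is possible in the plane if $\alpha>1$, the followers are damped and start nearly at rest near the center, and the ball moves slowly. We prove that it is possible for every finite group starting in the open ball, with arbitrary velocities, along every Lipschitz trajectory and in every prescribed time, if and only if $\alpha\ge1$. The input is computed from the initial states. A single input can serve any given compact set of initial states if and only if $\alpha\ge(d+1)/2$. If the leader may choose the travel time, exactly the range $0<\alpha<1/2$ is added to both conditions. For damped followers and $\alpha\ge d/2$, the error in tracking a sufficiently slow trajectory can also be made arbitrarily small after a transient.

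## I. Introduction

In this paper, we determine when one repulsive leader can escort a group of followers with inertia along a target trajectory. The followers must stay within a fixed distance of the moving target point, and the leader must stay at least that far from it. The difficulty is that one control acts on all of the followers, so a push that stops one of them can throw another out.

This problem was posed by Elamvazhuthi, Wilson and Berman [1]. Their leader circles the target point at a high constant frequency. By linearizing the averaged system, they prove confinement in the plane for $\alpha>1$, positive damping, sufficiently small initial states and a sufficiently long travel time [1, Theorem III.4]. Our Theorem III.6 removes the restrictions on the size of the initial states, the travel time, the damping and the dimension, and it includes $\alpha=1$. In the plane, our leader moves on the same circle as theirs, and only its angular speed changes. Theorem IV.5 shows that our conditions on $\alpha$ are necessary. It also shows that the local statement of [1] holds for every $\alpha>0$, with a leader that leaves the circle.

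Confinement by a repelling agent has mainly been analyzed for first-order followers [2], [3], [4]. The closest of these works is that of Bressan, Mazzola and Nguyen [4]. They spread a fast agent uniformly over a surface and obtain a barrier for repulsion laws $r^{-\beta}$ with $\beta>d$. They also derive a necessary condition from a volume estimate. Our results for compact sets of initial states adapt these two ideas to second-order dynamics, with $\beta=2\alpha-1$. For finite groups, we use a different barrier, which works down to $\beta=1$ in every dimension.

Second-order models of guidance by repulsion are studied in [5], [6]. Ko and Zuazua [6] prove controllability of the final position of one evader when the repulsive potential is unbounded, and they treat several evaders numerically. Other herding strategies use several herders [7] or switch one herder among its targets [8].

Our construction draws on potential theory. The leader divides its time over the boundary sphere according to a density modeled on the charge that the followers would induce on it. Such densities, and their computation by inversion, are known from the work of Brauchart, Dragnev and Saff on signed Riesz equilibria [9], [10]. We show that, used as a control law, they make the forces on all of the followers the gradient of a single barrier function. We combine this with two classical tools: the approximation of relaxed controls [11], which was applied to confinement in [2], [4], and Chetaev's device of adding a position–velocity term to the energy.

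## II. Problem Statement

Let $d\ge2$, $A>0$, $\alpha>0$ and $k\ge0$. The leader position $y$ and the follower positions $x_i$ and velocities $v_i$ lie in $\mathbb R^d$ and satisfy
$$
\dot y=u,\qquad \dot x_i=v_i,\qquad \dot v_i=F(x_i-y)-kv_i,\qquad F(w)=\frac{Aw}{|w|^{2\alpha}}. \tag{1}
$$
For $d=2$ and $k>0$, this is the model of [1]. We take the confinement radius to be $1$, since rescaling lengths by $R$ only replaces $A$ with $AR^{-2\alpha}$.

Let $B$ be the open unit ball, $S$ the unit sphere and $\sigma$ the uniform probability measure on $S$. The leader starts at an arbitrary given point of $S$. An *input* is any bounded measurable function $u$. A *trajectory* is a Lipschitz map $\gamma:[0,1]\to\mathbb R^d$ with $\gamma(0)=0$. For a travel time $T>0$, we write $c(t)=\gamma(t/T)$.

**Definition II.1.** An input is *admissible* if $|y-c|\ge1$ on $[0,T]$, and *orbital* if $|y-c|=1$ on $[0,T]$. It *confines* a set $K\subset B\times\mathbb R^d$ if every follower with initial state $(x(0),v(0))\in K$ satisfies $|x-c|<1$ on $[0,T]$.

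In the terminology of [1], the system is 1-confinement controllable about $\gamma$ when, for some $T$, an admissible input confines the finite set of initial states. Confining an infinite compact set means that one input works for any number of followers whose initial states are known only to lie in that set. Our objective is to find all $\alpha$ for which every finite set, or every compact set, can be confined.

Throughout, $C$ denotes a constant that may change from line to line.

## III. Averaging Analysis

We first show that a fast leader can imitate any density on a sphere. We then construct a density for which the averaged system has a barrier function, and we use that function to prove the main theorem.

The first step is a version of the standard relaxation argument [4], [11].

**Proposition III.1.** *Let $\ell\ge1$, and let $\rho:[0,T]\times S\to(0,\infty)$ be continuous with $\int\rho(t,\cdot)\,d\sigma=1$. Let $K\subset B\times\mathbb R^d$ be compact and $\eta>0$. Suppose that every solution of*
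$$
\ddot{\bar x}+k\dot{\bar x}=\int_S F(\bar x-c(t)-\ell\zeta)\,\rho(t,\zeta)\,d\sigma(\zeta) \tag{2}
$$
*with initial state in $K$ satisfies $|\bar x-c|\le1-2\eta$ on $[0,T]$. Then for each $\epsilon\in(0,\eta)$ there is an admissible input, orbital if $\ell=1$, such that the solutions of (1) and (2) with the same initial state in $K$ satisfy $|x-\bar x|<\epsilon$ on $[0,T]$.*

*If $d=2$, $\ell=1$ and $\rho$ is uniformly Lipschitz in $\zeta$, then for all sufficiently large $\omega$ one can take*
$$
y=c+\xi,\qquad \xi=(\cos\vartheta,\sin\vartheta),\qquad \dot\vartheta=\frac{\omega}{\rho(t,\xi)},\qquad \xi(0)=y(0). \tag{3}
$$

*Proof.* Let $\mathcal A=\{1\le|\xi|\le\ell\}$. For continuous $g$ on $[0,T]\times\mathcal A$, put $\bar g(t)=\int g(t,\ell\zeta)\rho(t,\zeta)\,d\sigma$. We construct Lipschitz paths $\xi_n$ in $\mathcal A$, starting at $y(0)$, such that
$$
\Delta_n(g):=\sup_{t\le T}\Big|\int_0^t\big[g(\tau,\xi_n(\tau))-\bar g(\tau)\big]d\tau\Big|\longrightarrow0
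\quad\text{for every }g. \tag{4}
$$

Divide $[0,T]$ into $n$ equal intervals. Divide $S$ into finitely many Borel cells $S_j$ of diameter at most $1/n$, and pick $\zeta_j\in S_j$. On the interval that starts at $t'$, let the path rest at $\ell\zeta_j$ for the fraction $\int_{S_j}\rho(t',\cdot)\,d\sigma$ of the time. Since $d\ge2$, any two points of $\mathcal A$ are joined by a Lipschitz arc in $\mathcal A$. We can therefore modify the path on a set of measure at most $1/n$ so that it is Lipschitz and starts at $y(0)$. Then (4) follows from the uniform continuity of $g$ and $\rho$.

The paths (3) also satisfy (4) as $\omega\to\infty$. They make $O(\omega)$ revolutions, each of duration $O(1/\omega)$. A full revolution contributes $\omega^{-1}\int(g-\bar g)\rho\,d\vartheta$. This is uniformly $o(1/\omega)$, because the integral vanishes when $t$ is frozen. An incomplete revolution contributes $O(1/\omega)$.

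Now consider the functions $g(t,\xi)=F(\bar x(t)-c(t)-\xi)$, with initial states in $K$. The argument of $F$ has norm between $2\eta$ and $\ell+1$, and the velocities $\dot{\bar x}$ are uniformly bounded. This family is therefore bounded and equicontinuous. Since $\Delta_n$ is a seminorm with $\Delta_n(g)\le2T\|g\|_\infty$, the Arzelà–Ascoli theorem shows that its supremum $\delta_n$ over the family tends to $0$.

Take $y=c+\xi_n$ and $z=x-\bar x$. As long as $|z|\le\eta$, the local Lipschitz continuity of $F$ gives
$$
|z(t)|+|\dot z(t)|\le\delta_n+C\int_0^t\big(|z|+|\dot z|\big)\,d\tau,
$$
where $C$ is independent of $n$ and of the initial state. Hence $|z|\le\delta_n\exp(CT)$. For large $n$ this is less than $\epsilon<\eta$, so the estimate holds on all of $[0,T]$. ∎

For the rest of this section, assume that $\alpha\ge1$ and put $s=\alpha-1\ge0$. Define
$$
U(w)=A\int_{|w|}^1\tau^{1-2\alpha}\,d\tau,\qquad
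\Psi(w,r)=\int_SU(w-r\zeta)\,d\sigma(\zeta)\quad(|w|<r).
$$
Then $F=-\nabla U$, and $U(w)\to\infty$ as $w\to0$. We write $U(r)$ for the value of $U$ at radius $r$. For $x\in B$, let
$$
\Phi(x)=\Psi(x,1),\qquad m(x)=\int_S|x-\zeta|^{-2s}\,d\sigma(\zeta)=1+\frac{2s}{A}\Phi(x). \tag{5}
$$
The radial function $\Phi$ is the averaged potential of a uniformly distributed leader. Differentiation under the integral gives
$$
\partial_r\Psi=-A\int_S\frac{r-w\cdot\zeta}{|w-r\zeta|^{2\alpha}}\,d\sigma<0,\qquad
w\cdot\nabla_w\Psi+r\,\partial_r\Psi=-Ar^{-2s}m(w/r). \tag{6}
$$

**Lemma III.2.**

*(a) If $\alpha<(d+1)/2$, then $m^*:=\sup_Bm<\infty$. If $\alpha\ge(d+1)/2$, then $\Phi(x)\to\infty$ as $|x|\to1$.*

*(b) If $\alpha\ge d/2$, then $x\cdot\nabla\Phi(x)\ge\mu|x|^2$, where $\mu=A(2\alpha-d)4^{-\alpha}/d$.*

*(c) There is a constant $C$ such that $|\nabla\Phi(x)|\le4\,x\cdot\nabla\Phi(x)+C$ on $B$.*

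*Proof.* (a) For $\zeta_0\in S$ and $0\le t<1$, we have $|t\zeta_0-\zeta|^2=(1-t)^2+t|\zeta_0-\zeta|^2$. The function $|\zeta_0-\zeta|^{-2s}$ is integrable on $S$ exactly when $2s<d-1$. In that case the identity bounds $m$ for $t\ge1/2$, which suffices by continuity. Otherwise $s>0$, and Fatou's lemma gives $m\to\infty$ and hence $\Phi\to\infty$.

(b) We have $\Delta U=A(2\alpha-d)|w|^{-2\alpha}$, so $\Delta\Phi\ge d\mu$ on $B$. Apply the divergence theorem on the ball of radius $|x|$.

(c) The function $x\cdot\nabla\Phi$ is bounded below. This follows from (b) if $\alpha\ge(d+1)/2$, and otherwise (6) gives $x\cdot\nabla\Phi\ge-Am^*$. For $|x|\ge1/4$, radial symmetry then gives $|\nabla\Phi|\le4|x\cdot\nabla\Phi|\le4\,x\cdot\nabla\Phi+C$. For $|x|\le1/4$, the gradient is bounded. ∎

Thus a uniformly distributed leader creates an infinite barrier only when $\alpha\ge(d+1)/2$. Below this value, we let the leader spend more time near followers that approach $S$. For $x,z\in B$ and $\zeta\in S$, define
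$$
p_z(\zeta)=\frac{(1-|z|^2)^{d+1-2\alpha}}{|\zeta-z|^{2(d-\alpha)}},
$$
$$
Q(x,z)=|x-z|^2+(1-|x|^2)(1-|z|^2)=1-2x\cdot z+|x|^2|z|^2,
$$
$$
\Gamma(x,z)=\Psi\big(x-z,\sqrt{Q(x,z)}\big).
$$
The function $\Gamma$ is smooth and symmetric on $B\times B$. For $1<\alpha<(d+1)/2$, the kernel $p_z$ is, up to a constant factor, the one in the signed equilibrium formulas of [9], [10].

**Lemma III.3.** *For $x,z\in B$,*
$$
\int_Sp_z\,d\sigma=m(z),\qquad \int_SF(x-\zeta)\,p_z(\zeta)\,d\sigma(\zeta)=-\nabla_x\Gamma(x,z).
$$

The computation is given in the Appendix. Because $\Gamma$ is symmetric, the effects of the different followers on one another can be collected into one energy.

Fix $N\ge1$, and let $e=(e_1,\dots,e_N)\in B^N$ denote the follower positions relative to $c$. Choose
$$
\theta=0\ \text{ if }\alpha\ge\tfrac{d+1}2,\qquad 0<\theta\le\frac1{2m^*}\ \text{ if }\alpha<\tfrac{d+1}2 .
$$
Define the leader density
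$$
\rho_e(\zeta)=\chi(e)+\frac\theta N\sum_jp_{e_j}(\zeta),\qquad
\chi(e)=1-\frac\theta N\sum_jm(e_j)\in[\tfrac12,1], \tag{7}
$$
and the energy
$$
W(e)=(1-\theta)\sum_i\Phi(e_i)-\frac{\theta s}{AN}\Big(\sum_i\Phi(e_i)\Big)^2+\frac\theta{2N}G(e),\qquad
G(e)=\sum_{i,j}\Gamma(e_i,e_j). \tag{8}
$$
The last sum includes $i=j$. Let
$$
\mathcal T=\sum_i\nabla_{e_i},\qquad \mathcal D=\sum_ie_i\cdot\nabla_{e_i}
$$
be the derivatives under translation and dilation of the whole group.

**Lemma III.4.**

*(a) The function $\rho_e$ is a positive probability density, and $\int F(e_i-\zeta)\rho_e(\zeta)\,d\sigma=-\nabla_{e_i}W(e)$ for every $i$.*

*(b) $W$ is bounded below, and $W(e)\to\infty$ as $\max_i|e_i|\to1$.*

*(c) There is a constant $C$ such that $|\mathcal TW|\le4\,\mathcal DW+C$ on $B^N$.*

*(d) If $\alpha\ge d/2$, then $\theta$ can be chosen so that $\mathcal DW$ has a positive lower bound outside each neighborhood of $0$.*

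*Proof.* (a) By (5) and the symmetry of $\Gamma$,
$$
\nabla_{e_i}W=\chi(e)\nabla\Phi(e_i)+\frac\theta{2N}\nabla_{e_i}G,\qquad
\nabla_{e_i}G=2\sum_j(\nabla_x\Gamma)(e_i,e_j). \tag{9}
$$
The claim follows from (7) and Lemma III.3.

If $\theta=0$, then $W=\sum_i\Phi(e_i)$ with $\Phi\ge U(2)$, and (b)–(d) follow from Lemma III.2. From now on, assume that $\alpha<(d+1)/2$.

(b) The first term of (8) is bounded below. The second vanishes if $s=0$, and it is bounded if $s>0$, by (5) and Lemma III.2(a). Since $Q\le4$, we have $\Gamma\ge U(4)$. Finally, $\Gamma(x,x)=U(1-|x|^2)\to\infty$ as $|x|\to1$.

(c) Put $a_i=1-|e_i|^2$ and $a=\min_ia_i$. For a pair $(i,j)$, possibly with $i=j$, let
$$
w=e_i-e_j,\qquad r=\sqrt{Q(e_i,e_j)},\qquad \kappa=1-|e_i|^2|e_j|^2 .
$$
Then $r\ge a$ and $\kappa\ge\max(a_i,a_j)$. Direct differentiation gives
$$
\mathcal Tw=0,\qquad \mathcal Dw=w,\qquad
\mathcal Tr=-\frac{a_je_i+a_ie_j}{r},\qquad \mathcal Dr=r-\frac\kappa r .
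$$
Set $\Lambda_{ij}=-(\kappa/r)\,\partial_r\Psi(w,r)$. By (6), $\Lambda_{ij}>0$ and
$$
|\mathcal T[\Gamma(e_i,e_j)]|\le2\Lambda_{ij},\qquad
\mathcal D[\Gamma(e_i,e_j)]=\Lambda_{ij}-Ar^{-2s}m(w/r)\ge\Lambda_{ij}-Am^*a^{-2s}.
$$

For $i=j$, we have $w=0$ and $r=a_i$, so $\Lambda_{ii}\ge Aa_i^{-2s-1}$. Hence $\Lambda:=\sum_{i,j}\Lambda_{ij}\ge Aa^{-2s-1}$. This is more singular than the negative terms:
$$
N^2Am^*a^{-2s}\le\tfrac12Aa^{-2s-1}+C\le\tfrac12\Lambda+C .
$$
Summing over all pairs gives
$$
|\mathcal TG|\le2\Lambda,\qquad \mathcal DG\ge\tfrac12\Lambda-C. \tag{10}
$$
Therefore $|\mathcal TG|\le4\mathcal DG+C$. Together with (9) and Lemma III.2(c), this proves (c).

(d) Suppose first that $\alpha>d/2$. The function $\mathcal DG$ is smooth and even, vanishes at $0$, and is bounded below by (10). Hence $\mathcal DG\ge-C|e|^2$, with $C$ independent of $\theta$. By (9) and Lemma III.2(b),
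$$
\mathcal DW\ge\Big(\frac\mu2-\frac{C\theta}{2N}\Big)|e|^2 .
$$
Since $\mu>0$, it suffices to take $\theta$ small.

Now let $\alpha=d/2$. Then $\Psi(\cdot,r)$ is harmonic and radial, hence constant. Thus $\Phi=0$, $W=\theta G/(2N)$ and $\Gamma=U(\sqrt Q)$. We use the classical expansion of the Newtonian kernel, or of the logarithmic kernel if $d=2$, in spherical harmonics (see [12, Ch. IV]):
$$
U\big(\sqrt{Q(x,z)}\big)=\sum_{n\ge1}b_n\sum_lY_{nl}(x)Y_{nl}(z),\qquad b_n>0,\quad x,z\in B .
$$
Here $(Y_{nl})_l$ is a real basis of the homogeneous harmonic polynomials of degree $n$, orthonormal on $S$. Differentiating the resulting power series for $t\mapsto G(te)$ at $t=1$ gives
$$
\mathcal DG(e)=\sum_{n\ge1}2n\,b_n\sum_l\Big(\sum_iY_{nl}(e_i)\Big)^2\ge0 .
$$

Suppose that this vanishes. Then $\sum_iY(e_i)=0$ for every homogeneous harmonic polynomial $Y$ of positive degree. Take $Y(x)=(x^{(1)}+\sqrt{-1}\,x^{(q)})^n$, where superscripts denote coordinates and $2\le q\le d$. All power sums of the numbers $e_i^{(1)}+\sqrt{-1}\,e_i^{(q)}$ vanish, so Newton's identities give $e=0$. Thus $\mathcal DG>0$ for $e\ne0$. By (10), $\mathcal DG\to\infty$ as $a\to0$, and (d) follows by compactness. ∎

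With the density (7), the averaged follower dynamics become
$$
\dot e_i=v_i-\dot c,\qquad \dot v_i=-\nabla_{e_i}W(e)-kv_i. \tag{11}
$$
In the variables $(e_i+c,v_i)$, the vector field is continuous in time and smooth in the state, so local solutions exist and are unique. The motion of the ball supplies energy at the rate $-\dot c\cdot\mathcal TW$, which is unbounded near the boundary. Lemma III.4(c) lets us absorb this term.

**Lemma III.5.** *Suppose that $|\dot c|\le M$ almost everywhere.*

*(a) The solutions of (11) that start in a compact subset of $B^N\times\mathbb R^{dN}$ exist on $[0,T]$ and remain in a compact subset of $B^N\times\mathbb R^{dN}$.*

*(b) Let $k>0$ and $\alpha\ge d/2$, and choose $\theta$ as in Lemma III.4(d). For each initial state and each $\nu>0$, there are $t_0\ge0$ and $M_0>0$, independent of $c$ and $T$, such that $M\le M_0$ implies $|e(t)|<\nu$ for $t_0\le t\le T$.*

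*Proof.* For $\lambda\ge0$, define
$$
H=\tfrac12|v|^2+W(e)+\lambda\Big(e\cdot v+\frac k2|e|^2\Big).
$$
Along a solution, $H$ is locally absolutely continuous, and almost everywhere
$$
\dot H=(\lambda-k)|v|^2-\lambda\,\mathcal DW-\dot c\cdot\mathcal TW-\lambda\,\dot c\cdot\sum_i(v_i+ke_i). \tag{12}
$$

(a) Take $\lambda=4M$. By Lemma III.4(c), the two middle terms of (12) have sum at most $CM$. Hence $\dot H\le C(1+|v|^2)$. Moreover,
$$
H\ge\tfrac14|v|^2+W(e)-\lambda^2N .
$$
Since $W$ is bounded below, there is a constant $C_0$ such that $H+C_0\ge1+|v|^2/4$. Then $\dot H\le C(H+C_0)$. Gronwall's inequality bounds $H$, and therefore $|v|$ and $W(e)$, uniformly up to time $T$. The claim follows from Lemma III.4(b).

(b) Take $\lambda=k/2$. Then
$$
H-W(0)=W(e)-W(0)+\tfrac14|v|^2+\tfrac14|v+ke|^2 .
$$
By Lemma III.4(d), $W$ increases strictly along rays from $0$. In view of Lemma III.4(b), there is $h>0$ such that $H-W(0)\le h$ implies $|e|<\nu$.

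The set $\{H-W(0)\ge h\}$ avoids a neighborhood of the origin. On this set, $Z:=|v|^2+\mathcal DW$ is therefore at least some $z_0>0$. Equation (12) and Lemma III.4(c) give
$$
\dot H\le-\frac k2Z+CM(1+Z),
$$
with $C$ independent of $c$ and $T$. Choose $M_0$ so that $CM_0(1+1/z_0)\le k/4$. Then $\dot H\le-kz_0/4$ whenever $H-W(0)\ge h$. The solution thus enters $\{H-W(0)\le h\}$ by the time
$$
t_0=\frac{4\,(H|_{t=0}-W(0))}{kz_0}
$$
and stays there. ∎

We can now prove the main result.

**Theorem III.6.** *Let $d\ge2$, $A>0$, $k\ge0$ and $\alpha\ge1$, and let $\gamma$ be any trajectory.*

*(a) For every $T>0$, every finite set $K\subset B\times\mathbb R^d$ is confined by an orbital input.*

*(b) If $\alpha\ge(d+1)/2$, then for every $T>0$, every compact set $K\subset B\times\mathbb R^d$ is confined by an orbital input.*

*(c) Suppose that $k>0$ and $\alpha\ge d/2$. For every finite set $K\subset B\times\mathbb R^d$ and every $\nu>0$, there is $t_0\ge0$, independent of $\gamma$ and $T$, with the following property. For all sufficiently large $T$, some orbital input confines $K$ and gives $|x_i(t)-c(t)|<\nu$ for every follower and all $t\in[t_0,T]$.*

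*In the plane, all of these inputs can be taken in the form (3).*

*Proof.* (a) Let $K$ have $N$ elements, and solve (11) with these initial states. By Lemma III.5(a), there is $\eta>0$ such that $|e_i(t)|\le1-2\eta$ on $[0,T]$ for all $i$. Put $\rho(t,\zeta)=\rho_{e(t)}(\zeta)$. This density is positive, continuous and uniformly Lipschitz in $\zeta$. By Lemma III.4(a), each $\bar x_i=e_i+c$ solves (2) with $\ell=1$. Proposition III.1 provides the input.

(b) Here $\theta=0$, so $\rho\equiv1$ for every initial state. Apply Lemma III.5(a) with $N=1$ to the compact set $K$, and then apply Proposition III.1.

(c) The Lipschitz constant of $c$ is $\operatorname{Lip}(\gamma)/T$. For large $T$, Lemma III.5(b) applies with $\nu/2$ in place of $\nu$. Proceed as in (a), with $\epsilon<\min(\eta,\nu/2)$. ∎

In the plane, part (c) covers the whole range $\alpha\ge1$. Part (b) shows that for $\alpha\ge3/2$, the constant-frequency input of [1] confines any given compact set once $\omega$ is large enough. At the planar endpoint $\alpha=1$, a uniformly circling leader exerts no average force, and (7) with $\theta=1/2$ becomes
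$$
\rho_e(\zeta)=\frac12+\frac1{2N}\sum_j\frac{1-|e_j|^2}{|\zeta-e_j|^2}.
$$

**Remark III.7.** Part (a) remains true if a globally Lipschitz interaction $f_i(x_1,\dots,x_N,v_1,\dots,v_N)$ is added to each $\dot v_i$. This includes the consensus protocol of [1, Remark III.5]. Indeed, (12) gains the term $\sum_i(v_i+\lambda e_i)\cdot f_i$, which is at most $C(1+|v|^2)$ on $[0,T]$. Hence Lemma III.5(a) is unchanged. The Gronwall estimate in Proposition III.1 is then applied to the vector of all $N$ errors.

## IV. Sharpness of the Thresholds

We now allow every $\alpha>0$. Fix a unit vector $\hat n$, and let $\gamma_0(\tau)=-3\tau\hat n$. The first lemma shows that one fast follower escapes when $\alpha<1$.

**Lemma IV.1.** *Let $\alpha<1$ and $\gamma=\gamma_0$. If $V$ is sufficiently large, then for no $T>0$ does an orbital input confine the state $(0,V\hat n)$. If $\alpha\ge1/2$, the same holds for admissible inputs.*

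*Proof.* Suppose that the follower is confined, and write $e=x-c$. Then $|F(x-y)|\le\varphi(|e|)$, where $\varphi(r)=A(1-r)^{1-2\alpha}$ if $\alpha\ge1/2$, and $\varphi=2A$ if $\alpha<1/2$ and the input is orbital. In both cases, $\int_0^1\varphi<\infty$.

Put $b=V+3/T$, so that $\dot e(0)=b\hat n$. Let $t_1\le T$ be the largest time such that $|\dot e-b\hat n|\le b/4$ on $[0,t_1]$. On this interval, $|e-bt\hat n|\le bt/4$. Hence $3bt_1/4\le|e(t_1)|<1$, which implies $t_1<T$. It follows that $|v(t_1)-v(0)|=b/4$.

On $(0,t_1]$, we also have
$$
\frac{d|e|}{dt}=\frac{e\cdot\dot e}{|e|}\ge\frac{7b^2t/16}{5bt/4}\ge\frac b3 .
$$
Integrating (1) and using $|x(t_1)|\le4$, we obtain
$$
\frac b4\le\int_0^{t_1}\varphi(|e|)\,dt+4k\le\frac3b\int_0^1\varphi(r)\,dr+4k .
$$
Since $b>V$, this fails for large $V$, whatever the value of $T$. ∎

For $1\le\alpha<(d+1)/2$, every finite group can be stopped. The next lemma shows that the leader cannot deliver enough impulse to stop a set of fast followers that has positive volume in phase space.

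**Lemma IV.2.** *Let $1/2\le\alpha<(d+1)/2$ and $\gamma=\gamma_0$. If $V$ is sufficiently large, then for no $T>0$ does an admissible input confine*
$$
K_V=\{(x,v):|x|\le\tfrac12,\ |v-V\hat n|\le1\}.
$$

*Proof.* Suppose that $K_V$ is confined. Put
$$
q=2+5k,\qquad b=V+3/T,\qquad t_*=3/b<T,
$$
and assume that $V\ge3q$.

For a follower starting in $K_V$, let $I(t)=\int_0^t|F(x-y)|\,d\tau$. Confinement gives $|x(t)-x(0)|\le5$. By (1), we therefore have $|v(t)-V\hat n|\le q$ as long as $I(t)\le1$. If $I(t_*)\le1$, then
$$
|x(t_*)-c(t_*)|\ge(b-q)t_*-\tfrac12\ge\tfrac32,
$$
which contradicts confinement. Thus $I$ reaches $1$ before time $t_*$, and
$$
\int_0^{t_*}|F(x(t)-y(t))|\;\mathbf 1_{\{|v(t)-V\hat n|\le q\}}\,dt\ge1. \tag{13}
$$

The follower vector field has divergence $-dk$. By Liouville's formula, its time-$t$ solution map, which is injective, has Jacobian $\exp(-dkt)$. Integrating (13) over $K_V$ and changing variables gives
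$$
\operatorname{vol}(K_V)\le t_*\exp(dkt_*)\;q^d\operatorname{vol}(B)\,\sup_{\xi\in\mathbb R^d}\int_B|F(w-\xi)|\,dw .
$$
The supremum is finite because $0\le2\alpha-1<d$. The left side is a positive constant independent of $V$, whereas $t_*\le3/V$. This is a contradiction for large $V$. ∎

When $\alpha<1/2$, the force grows with distance, and the answer depends on whether $T$ is prescribed.

**Lemma IV.3.** *Let $\alpha<1/2$. For every $T>0$, there is a pair of initial states that no admissible input confines about any trajectory.*

*Proof.* Take the states $\pm(\hat n/2,V\hat n)$, and let $P=|x_1-x_2|^2$. The field $F$ is the gradient of the convex function $A|w|^{2-2\alpha}/(2-2\alpha)$, so it is monotone. Hence
$$
\ddot P+k\dot P=2|v_1-v_2|^2+2(x_1-x_2)\cdot\big(F(x_1-y)-F(x_2-y)\big)\ge0 .
$$
Since $P(0)=1$ and $\dot P(0)=4V$, we get $P(T)\ge1+4V\int_0^T\exp(-kt)\,dt$. For large $V$ this exceeds $4$, so the two followers do not lie in a common unit ball. ∎

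If $T$ is free, a distant leader can carry the group in an almost uniform force field.

**Lemma IV.4.** *Let $K\subset B\times\mathbb R^d$ be compact. Suppose that either*

*(i) $\alpha<1/2$, or*

*(ii) $k>0$ and $|x+v/k|<1$ for all $(x,v)\in K$.*

*Then for every trajectory, there are $T>0$ and an admissible input that confines $K$.*

*Proof.* Let $x^0(t)=x(0)+v(0)\int_0^t\exp(-k\tau)\,d\tau$ be the unforced motion. There is $\eta>0$ such that $|x^0(t)|\le1-4\eta$ for all initial states in $K$ on the following time range. In case (i), the range is $[0,T]$ for a sufficiently small $T$, which we fix. In case (ii), it is $[0,\infty)$, because $x^0(t)$ lies on the segment from $x(0)$ to $x(0)+v(0)/k$.

Choose a smooth curve $\tilde\gamma$ with $\tilde\gamma(0)=\tilde\gamma'(0)=0$ and $|\tilde\gamma-\gamma|\le\eta$. For $\ell\ge2$, put
$$
\tilde c(t)=\tilde\gamma(t/T),\qquad f=\ddot{\tilde c}+k\dot{\tilde c},\qquad
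\rho(t,\zeta)=1-\frac dA\,\ell^{2\alpha-1}f(t)\cdot\zeta .
$$
In case (i), $\rho\ge1/2$ for large $\ell$. In case (ii), $|f|\le C/T$ for $T\ge1$. So $\rho\ge1/2$ if we take $T=C_1\max(1,\ell^{2\alpha-1})$, with $C_1$ large and independent of $\ell$. In both cases, $\rho(t,\cdot)$ is a probability density.

Uniformly for $|w|\le1$ and $\zeta\in S$,
$$
F(w-\ell\zeta)=-A\ell^{1-2\alpha}\zeta+O(\ell^{-2\alpha}).
$$
Since $\int\zeta\,d\sigma=0$ and $\int(f\cdot\zeta)\zeta\,d\sigma=f/d$, the right side of (2) equals $f+O(\ell^{-2\alpha})$ as long as $|\bar x-c|\le1$. During that time, $z=\bar x-\tilde c-x^0$ has zero initial data and satisfies $\ddot z+k\dot z=O(\ell^{-2\alpha})$. Therefore
$$
|z|\le CT^2\ell^{-2\alpha}\ \text{ in case (i)},\qquad
|z|\le\frac{CT}{k}\ell^{-2\alpha}\le C\max(\ell^{-2\alpha},\ell^{-1})\ \text{ in case (ii)}.
$$
For large $\ell$, both bounds are less than $\eta$. Then $|\bar x-c|\le1-2\eta$, and by continuity this holds on all of $[0,T]$. Proposition III.1 provides the input. ∎

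Together with Theorem III.6, these lemmas give the full classification.

**Theorem IV.5.** *Let $d\ge2$, $A>0$, $k\ge0$ and $\alpha>0$. Consider the property that, for every trajectory and every set $K\subset B\times\mathbb R^d$ of a given type, some admissible input confines $K$. It holds exactly in the following cases.*

| Type of $K$ | For every $T>0$ | For some $T=T(K,\gamma)>0$ |
|---|---|---|
| Finite | $\alpha\ge1$ | $\alpha<\frac12$ or $\alpha\ge1$ |
| Compact | $\alpha\ge\frac{d+1}2$ | $\alpha<\frac12$ or $\alpha\ge\frac{d+1}2$ |

*If only orbital inputs are allowed, the conditions are $\alpha\ge1$ for finite sets and $\alpha\ge(d+1)/2$ for compact sets, whether $T$ is prescribed or free.*

*Moreover, if $k>0$, then for every $\alpha>0$ the system is 1-confinement controllable about every trajectory from all initial states with $|x_i(0)|<1$ and $|x_i(0)+v_i(0)/k|<1$ for every $i$.*

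*Proof.* Sufficiency follows from Theorem III.6(a) and (b), and from Lemma IV.4(i). For $\alpha\ge1/2$, necessity follows from Lemma IV.1 for finite sets and from Lemma IV.2 for compact sets. For $\alpha<1/2$, Lemma IV.3 rules out prescribed times, and Lemma IV.1 rules out orbital inputs. The last assertion is Lemma IV.4(ii). ∎

## V. Conclusion

We have determined all exponents for which a single repulsive leader can confine double-integrator followers from arbitrary initial states in the confinement ball. In the plane, with a prescribed travel time, the threshold is $\alpha=1$ when the initial states are known. It is $\alpha=3/2$ when they are known only to lie in a compact set. As in [1], the inputs may require a very fast leader. The least speed needed for given initial data is not determined here. Nor have we determined whether the condition $\alpha\ge d/2$ for arbitrarily accurate tracking can be weakened to $\alpha\ge1$ when $d\ge3$.

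## Appendix

We prove Lemma III.3. The main step is the identity
$$
\int_S|x-\zeta|^{-2s}p_z(\zeta)\,d\sigma(\zeta)
=\int_S\big|x-z-\sqrt{Q(x,z)}\,\zeta\big|^{-2s}\,d\sigma(\zeta). \tag{14}
$$

For $z=0$, this is immediate. For $z\ne0$, put $z^*=z/|z|^2$ and $b=1-|z|^2$. Let $J$ be the inversion in the sphere with center $z^*$ and squared radius $b/|z|^2$. Since $|z|^2|x-z^*|^2=Q(x,z)$, it is given by
$$
J(x)=z^*+j(x)(x-z^*),\qquad j(x)=\frac b{Q(x,z)} .
$$
Like every inversion, $J$ is a conformal involution with scale factor $j$, and
$$
|J(x)-J(x')|^2=j(x)\,j(x')\,|x-x'|^2 .
$$
We have $j(z)=1/b$ and $J(z)=0$, so $|J(x)|^2=|x-z|^2/Q(x,z)$. For $\zeta\in S$, we have $Q(\zeta,z)=|\zeta-z|^2$. Hence $J$ maps $S$ onto $S$ with surface Jacobian $j^{d-1}$, and $p_z=b^{-s}j^{d-1-s}$ on $S$.

The substitution $\zeta'=J(\zeta)$ now gives
$$
\int_S|J(x)-\zeta'|^{-2s}\,d\sigma(\zeta')
=j(x)^{-s}\int_S|x-\zeta|^{-2s}j(\zeta)^{d-1-s}\,d\sigma
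=Q(x,z)^{s}\int_S|x-\zeta|^{-2s}p_z\,d\sigma .
$$
Divide by $Q(x,z)^s$. Since $\sqrt{Q(x,z)}\,|J(x)|=|x-z|$ and $\sigma$ is rotation invariant, we obtain (14).

Setting $x=0$ in (14) gives $\int p_z\,d\sigma=m(z)$. For $s>0$, we have $A|w|^{-2s}=A+2sU(w)$. Differentiating (14) in $x$ and multiplying by $-A/(2s)$ therefore gives
$$
\int_SF(x-\zeta)\,p_z(\zeta)\,d\sigma(\zeta)=-\nabla_x\Gamma(x,z).
$$
For fixed $x,z\in B$, both sides are integrals over $S$ of functions that are jointly continuous in $\zeta\in S$ and $s\ge0$. The identity therefore extends to $s=0$. ∎
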